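# ON THE GENERALISED COMPLEMENTARITY PROBLEM FOR OPERATORS OF TYPE (M)

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao's existence theorem for the generalised complementarity problem is extended from $\mathbf R^n$ to reflexive Banach spaces. The operator is bounded, demicontinuous, coercive and of type (M), and need not be pseudomonotone or compact. The moving constraint sets are closed and convex, have a common point, and have normal cones with a weakly sequentially closed graph. For translates of a fixed closed convex set, the last condition is necessary and sufficient for all such problems to be solvable. For general Mosco continuous constraints with a common point in a separable space, its restriction to feasible points holds exactly when all the solution sets are nonempty and weakly compact. As an application, the implicit obstacle problems for the $p$-Laplacian on a bounded open subset of $\mathbf R^d$, with weakly sequentially continuous obstacle mappings bounded from above, are all solvable if and only if $p>d$.

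## 1. Introduction

Given a closed convex cone $K$ and a mapping $f$, the *complementarity problem* asks for a point $x\in K$ with $f(x)\in K^*$ and $\langle f(x),x\rangle=0$; see [12]. Chan and Pang [4] allowed the cone and its vertex to depend on $x$. Parida and Sen [17] replaced $f(x)$ by $\theta(x,y)$ with $y$ in a set $F(x)$. Yao [21] combined these extensions in the following problem:

Find $x\in m(x)+L(x)$ and $y\in F(x)$ such that
$$\theta(x,y)\in L(x)^*\quad\text{and}\quad\langle\theta(x,y),x-m(x)\rangle=0.\tag{1}$$

Let the cones $L(x)$ be closed and convex, and put $X(x)=m(x)+L(x)$ and $T(x)=\theta(x,F(x))$. By [21, Theorem 3.2], problem (1) amounts to finding $x\in X(x)$ and $w\in T(x)$ such that
$$\langle w,v-x\rangle\ge0,\qquad\forall v\in X(x).\tag{2}$$

Theorem 3.6 of [21] gives a solution in $\mathbf R^n$ under the following hypotheses. The mapping $\theta$ and the large truncations of $X$ are continuous, $F$ is convex-valued, closed and locally bounded, and some $x_0\in\bigcap_xX(x)$ satisfies
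$$\limsup_{\|x\|\to\infty,\ x\in X(x)}\ \sup_{w\in T(x)}\langle w,x_0-x\rangle<0.\tag{3}$$
(A lower limit is printed in [21], but the proof uses the upper limit. The example $X\equiv\mathbf R^2_+$, $T\equiv(1,-1)$ shows that the lower limit is not enough.)

The coercivity and continuity hypotheses have since been refined in finite dimensions; see [2, 6]. In infinite dimensions, existence theorems usually rest on norm compactness or on a condition of monotone type, as in [3, 10]. The result closest to ours is due to Kanzow and Steck [11, Theorem 4.4]. They solve (2) when $T$ is single-valued, bounded and pseudomonotone in the sense of Brezis, and $X$ is Mosco continuous and maps a weakly compact convex set into itself.

For equations, Brezis [3] showed that pseudomonotonicity can be relaxed to *type* (M), a class which also contains all weakly sequentially continuous operators. For inequalities this is false without a restriction on the constraints. Every bounded linear operator on a Hilbert space is of type (M), yet Ernst and Théra [7] proved that only the pseudomonotone ones give solvable inequalities on all bounded closed convex sets. See also [8].

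We determine the restriction that is needed. Call $X$ *normally closed* if weak limits of normals to the sets $X(x)$ are again normals. Under the boundedness and demicontinuity assumptions of Section 2, we prove that Yao's theorem holds in every reflexive Banach space for normally closed $X$ and $T$ of type (M). Coercivity is needed only at feasible points on the boundary of one bounded open convex set, and $x_0$ may be replaced by a compact convex set of test points. We also prove two converses. One concerns solvability when $X(x)=m(x)+A$, where $A$ is an arbitrary closed convex set, not necessarily a cone. The other concerns solvability together with weak compactness of the solution set, for Mosco continuous $X$ in a separable space.

Section 2 contains the definitions and tools. In Section 3 we characterise normally closed sets, prove the existence theorem and its converses, and apply them to quasi-variational inequalities of obstacle type.

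## 2. Preliminaries

Let $E\ne\{0\}$ be a real reflexive Banach space. Weak convergence is written $\rightharpoonup$. By Troyanski's theorem [20] (see also [22, Chapter 32]), we may fix an equivalent norm for which $E$ and $E^*$ are locally uniformly convex. If the given norm has this property, we keep it. Weak convergence together with convergence of the norms then implies norm convergence.

The duality mapping $J:E\to E^*$, defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, is single-valued, odd, continuous and strictly monotone. So is $J_px=\|x\|^{p-2}Jx$, with $J_p0=0$, for $1<p<\infty$.

For a nonempty closed convex set $A$ and $u\in A$, let
$$N(A,u)=\{w\in E^*:\langle w,v-u\rangle\ge0,\ \forall v\in A\}.$$
The nearest point $P_Aq$ of $A$ to $q$ is unique and satisfies $J(P_Aq-q)\in N(A,P_Aq)$. Hence
$$\langle J(P_Aq-q),v-q\rangle\ge\operatorname{dist}(q,A)^2,\qquad\forall v\in A.\tag{4}$$

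We use the Eberlein–Šmulian theorem in the following form [14, Section 2.8]: in a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. We also use the Kakutani–Fan–Glicksberg theorem [9]: a point-to-set self-mapping of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values.

Nonempty closed convex sets $A_n$ *Mosco converge* to $A$ [16] if $\operatorname{dist}(v,A_n)\to0$ for every $v\in A$, and every weak limit of points $u_j\in A_{n_j}$ along a subsequence belongs to $A$. The next lemma is standard.

**LEMMA 2.1.** *If $A_n$ Mosco converges to $A$ and $q_n\to q$, then $P_{A_n}q_n\to P_Aq$.*

PROOF. We have $\limsup\|P_{A_n}q_n-q_n\|\le\|P_Aq-q\|$. Every weak subsequential limit of $P_{A_n}q_n$ lies in $A$, and therefore equals $P_Aq$. Thus $P_{A_n}q_n-q_n\rightharpoonup P_Aq-q$, and the norms converge as well. ∎

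**REMARK.** The following assumptions are in force from now on.

1. $K$ is a nonempty closed convex subset of $E$, and $C$ is a nonempty closed convex subset of a reflexive Banach space $Y$.
2. $X$ is a point-to-set mapping from $K$ into itself with nonempty closed convex values.
3. $F$ is a point-to-set mapping from $K$ into $C$ with nonempty convex values, and is bounded on bounded sets. If $x_n\to x$, $y_n\in F(x_n)$ and $y_n\rightharpoonup y$, then $y\in F(x)$.
4. $\theta:K\times C\to E^*$ is bounded on bounded sets. If $x_n\to x$ and $y_n\rightharpoonup y$, then $\theta(x_n,y_n)\rightharpoonup\theta(x,y)$.
5. $T(x)=\theta(x,F(x))$. These sets need not be convex.

When $X=m+L$, problems (1) and (2) remain equivalent. Clearly (1) implies (2). For the converse one takes $v=m(x)$ and $v\in x+L(x)$ in (2).

The operator $T$ is of *type* (M) if
$$x_n\rightharpoonup x,\quad w_n\in T(x_n),\quad w_n\rightharpoonup w,\quad\limsup\langle w_n,x_n-x\rangle\le0\quad\Longrightarrow\quad w\in T(x).$$
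Operators with weakly sequentially closed graph, and continuous monotone operators on $E$, are of type (M). We call $T$ *coercive* if (3) holds for some $x_0\in\bigcap_{x\in K}X(x)$. Inequality (3) is regarded as true when the feasible set $\{x:x\in X(x)\}$ is bounded.

The mapping $X$ is *Mosco continuous* on $B\subset K$ if $X(x_n)$ Mosco converges to $X(x)$ whenever $x_n\rightharpoonup x$ in $B$. It is *normally closed* if
$$x_n\rightharpoonup x,\quad u_n\in X(x_n),\quad u_n\rightharpoonup u,\quad w_n\in N(X(x_n),u_n),\quad w_n\rightharpoonup w$$
imply $u\in X(x)$ and $w\in N(X(x),u)$. A set $A$ is normally closed if the constant mapping $X\equiv A$ is. Adding a weakly sequentially continuous point-to-point mapping preserves normal closedness. Finally, put
$$G(X)=\{(x,w):x\in X(x),\ w\in N(X(x),x)\}.$$
This set is weakly sequentially closed when $X$ is normally closed.

## 3. The main results

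Normal closedness refers only to weak limits. Our first lemma shows that it also forces approximation in norm. It may be compared with Attouch's theorem [1], which describes Mosco convergence by strong graph convergence of the normal cones.

**LEMMA 3.1.** *Let $A_n$ and $A$ be nonempty closed convex sets, and let every $A_n$ meet a fixed compact set. Suppose that, along any subsequence, $u_j\in A_{n_j}$, $w_j\in N(A_{n_j},u_j)$, $u_j\rightharpoonup u$ and $w_j\rightharpoonup w$ imply $u\in A$ and $w\in N(A,u)$. Then $A_n$ Mosco converges to $A$.*

PROOF. The condition on weak limits follows by taking $w_j=0$. Suppose that $v\in A$ and that $\operatorname{dist}(v,A_n)$ is bounded away from zero along a subsequence. Passing to a further subsequence, choose $a_n\in A_n$ with $a_n\to a$. Put $v_t=a+t(v-a)$.

The functions $\rho_n(t)=\operatorname{dist}(v_t,A_n)$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. We may therefore assume that they converge uniformly to a function $\rho$, with $\rho(0)=0<\rho(1)$. Let $s$ be the largest zero of $\rho$, and fix $t$ with $0<t-s<1-t$.

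For large $n$, put $u_n=P_{A_n}v_t$ and $w_n=J(u_n-v_t)/\rho_n(t)$. We may assume that $u_n\rightharpoonup u$ and $w_n\rightharpoonup w$. Then $w\in N(A,u)$, $\|w\|\le1$ and $\|v_t-u\|\le\rho(t)$. Since $\operatorname{dist}(v_s,A_n)\to0$, inequality (4) gives $\langle w,v_s-v_t\rangle\ge\rho(t)$. Consequently,
$$0\le\langle w,v-u\rangle=\langle w,v-v_t\rangle+\langle w,v_t-u\rangle\le-\frac{1-t}{t-s}\,\rho(t)+\rho(t)<0,$$
a contradiction. ∎

We next characterise normally closed sets. The main point is that a failure along a sequence can always be turned into a failure along a whole path.

**THEOREM 3.2.** *For a nonempty closed convex set $A\subset E$, the following statements are equivalent:*

(i) *$A$ is normally closed;*

(ii) *if $z_n\in A$, $z_n\rightharpoonup z$ and $v\in A$, then $\operatorname{dist}(v+z_n-z,A)\to0$;*

(iii) *there do not exist $z,v\in A$, $\delta>0$ and weakly continuous paths $k:[0,1]\to A$ and $\ell:[0,1]\to E^*$ such that $k(1)=z$, $\|\ell(t)\|\le1$ for all $t$, and*
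$$\langle\ell(t),y-v-k(t)+z\rangle\ge\delta,\qquad\forall y\in A,\quad0\le t<1.\tag{5}$$

PROOF. (i) implies (ii). Apply Lemma 3.1 to the sets $A-z_n$, which all contain $0$, and to $A-z$. It gives $\operatorname{dist}(v-z,A-z_n)\to0$.

(ii) implies (i). Let $z_n\rightharpoonup z$ in $A$, $w_n\in N(A,z_n)$ and $w_n\rightharpoonup w$. Given $v\in A$, choose $v_n\in A$ with $v_n-z_n\to v-z$. Then $0\le\langle w_n,v_n-z_n\rangle\to\langle w,v-z\rangle$.

(ii) implies (iii). Inequality (5) would give
$$\operatorname{dist}(v+k(t)-z,A)\ge\delta,\qquad0\le t<1,\tag{6}$$
which contradicts (ii) for $z_n=k(1-1/n)$.

(iii) implies (ii). Suppose that (ii) fails for a sequence $z_n=z+c_n\in A$ with $c_n\rightharpoonup0$. The set
$$S=\{s\in[0,1]:\operatorname{dist}(y+sc_n,A)\to0\text{ for every }y\in A\}$$
is closed, contains $0$ and does not contain $1$. Put
$$\lambda=\max S,\qquad\mu=\frac1{2-\lambda}.$$
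Then $\lambda<\mu<1$, so $\mu\notin S$. Hence there are $v\in A$ and $\delta>0$ such that $\operatorname{dist}(v+\mu c_n,A)\ge2\delta$ along a subsequence, to which we pass. By (4), there are unit functionals $\ell_n$ with
$$\langle\ell_n,y-v-\mu c_n\rangle\ge2\delta,\qquad\forall y\in A.\tag{7}$$
We may assume that $\ell_n\rightharpoonup\ell_\infty$.

For fixed $n$, the quantities $\operatorname{dist}(z+c_n+\lambda c_j,A)$, $\langle\ell_n,c_j\rangle$ and $\langle\ell_j-\ell_\infty,c_n\rangle$ tend to zero as $j\to\infty$. For the first of them, this holds because $z+c_n\in A$ and $\lambda\in S$. Also $\langle\ell_\infty,c_n\rangle\to0$. Choosing a further subsequence inductively, we obtain
$$\operatorname{dist}(z+c_n+\lambda c_{n+1},A)\to0,\qquad\langle\ell_n,c_{n+1}\rangle\to0,\qquad\langle\ell_{n+1},c_n\rangle\to0.\tag{8}$$

The choice of $\mu$ gives
$$\mu(z+c_n+\lambda c_{n+1})+(1-\mu)(z+c_{n+1})=z+\mu c_n+\mu c_{n+1}.$$
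By convexity, there are therefore $y_n\in A$ with $y_n-z-\mu c_n-\mu c_{n+1}\to0$. In particular $y_n\rightharpoonup z$. By (7) and (8), after discarding finitely many terms,
$$\langle\ell_i,y-v-y_n+z\rangle\ge\delta,\qquad\forall y\in A,\quad i\in\{n,n+1\}.$$

As $t$ runs through $[0,1)$, let $(k(t),\ell(t))$ traverse the polygonal line with successive vertices
$$(y_1,\ell_1),\ (y_1,\ell_2),\ (y_2,\ell_2),\ (y_2,\ell_3),\ \dots,$$
and put $(k(1),\ell(1))=(z,\ell_\infty)$. Both paths are weakly continuous. Only one component changes on each edge, so (5) passes from the vertices to the edges. Thus (iii) fails. ∎

We now prove the existence theorem. Compact sets of test points are familiar from [12, 19]. The proof discretises a rescaled form of Robinson's normal map [18] and leaves the sets $X(x)$ unchanged. Each approximate solution is therefore feasible and comes with an exact normal.

**THEOREM 3.3.** *Let $\Omega\subset E$ be bounded, open and convex, let $D\subset K\cap\Omega$ be nonempty, compact and convex, and put $B=K\cap\overline\Omega$. Suppose that*

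(i) *$T$ is of type* (M);

(ii) *$X(x)\cap D\ne\emptyset$ for every $x\in B$;*

(iii) *$X$ is Mosco continuous on $B$, and $G(X)\cap(B\times E^*)$ is weakly sequentially closed;*

(iv) *for each $x\in K\cap\partial\Omega$ with $x\in X(x)$ and each $w\in T(x)$, there is a $v\in X(x)\cap D$ with $\langle w,v-x\rangle\le0$.*

*Then (2) has a solution in $B$. Given* (ii), *condition* (iii) *holds whenever $X$ is normally closed.*

PROOF. The last assertion follows from Lemma 3.1. Choose $r,M>0$ such that $\|x\|\le r$ on $\overline\Omega$ and $\|w\|\le M$ on $T(B)$. Put $R=M+4r+1$ and fix $a_0\in D$. Let $\varepsilon\in(0,1)$ satisfy
$$2M\sqrt\varepsilon<\operatorname{dist}(D,E\setminus\Omega).\tag{9}$$

*Step 1: an auxiliary fixed point.* Let $V$ be a finite-dimensional subspace of $E$, and put
$$Z=D+\{e\in V:\|e\|\le R\},$$
$$U=\overline{\operatorname{co}}\,\{P_{X(x)}q:x\in B,\ q\in Z\},\qquad W=\overline{\operatorname{co}}\,F(B).$$
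The set $Z$ is compact and convex and contains $D$. Since $B$ is weakly sequentially compact, Lemma 2.1 and Mazur's theorem show that $U\subset K$ is compact. The set $W\subset C$ is weakly compact.

For $(u,q,y,t)\in\Delta=U\times Z\times W\times[0,1]$, write
$$x=P_Bu,\qquad w=\theta(x,y),\qquad h=J(q-P_Dq),\qquad\eta=\varepsilon^{-2}J(u-q),$$
$$g=tw+\varepsilon h-\eta.$$
Let $I(u)$ be $\{1\}$ on $\Omega$, $[0,1]$ on $\partial\Omega$, and $\{0\}$ elsewhere. Define
$$\Phi(u,q,y,t)=\{P_{X(x)}q\}\times\operatorname*{argmin}_{q'\in Z}\langle g,q'\rangle\times F(x)\times I(u).$$

The values of $\Phi$ are nonempty convex subsets of $\Delta$. Weak and norm convergence agree on $U$ and on $Z$. Hence $g$ is a bounded, weakly sequentially continuous function on $\Delta$, and $\langle g,q'\rangle$ is weakly sequentially continuous on $\Delta\times Z$. Together with Lemma 2.1 and assumption 3, this shows that the graph of $\Phi$ is weakly sequentially closed. Being bounded, it is weakly closed. So $\Phi$ has a fixed point $(u,q,y,t)$, at which
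$$u\in X(x),\qquad\eta\in N(X(x),u),\qquad w\in T(x),\qquad g\in N(Z,q).$$

*Step 2: estimates.* Put $\alpha=\|u-q\|$ and $\beta=\operatorname{dist}(q,D)$, and let $v\in X(x)\cap D$. By (4),
$$\langle h,q-v\rangle\ge\beta^2,\qquad\langle\eta,v-q\rangle\ge\varepsilon^{-2}\alpha^2.$$
Since $\langle g,q-v\rangle\le0$, it follows that
$$t\langle w,u-v\rangle+\varepsilon\beta^2+\varepsilon^{-2}\alpha^2\le M\alpha.\tag{10}$$

Suppose that $u\notin\Omega$. If $u\notin\overline\Omega$, then $t=0$. If $u\in\partial\Omega$, then $x=u\in X(x)$, and we choose $v$ by (iv). In both cases the first term of (10) is nonnegative, so $\alpha\le M\varepsilon^2$ and $\beta\le M\sqrt\varepsilon$. Then $\operatorname{dist}(u,D)\le2M\sqrt\varepsilon$, contrary to (9). Therefore
$$x=u\in\Omega,\qquad t=1,\qquad(x,\eta)\in G(X).$$

Now (10) gives $\alpha^2\le M\alpha+2Mr$, and hence $\alpha\le M+2r$. Thus $\|q\|\le M+3r$, and $\|q-a\|\le R-1$ for every $a\in D$. It follows that $\|h\|\le R$, and that $q+e\in Z$ for all $e\in V$ with $\|e\|\le1$. Hence $g$ vanishes on $V$. Moreover,
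$$\begin{aligned}\langle w,x\rangle&=\langle w,x-q\rangle+\langle g,q\rangle-\varepsilon\langle h,q\rangle+\langle\eta,x\rangle-\varepsilon^{-2}\alpha^2\\&\le\langle\eta,x\rangle+\langle g,a_0\rangle+\kappa_\varepsilon,\end{aligned}\tag{11}$$
where $\kappa_\varepsilon=\varepsilon R^2+M^2\varepsilon^2/4$.

*Step 3: passage to the limit.* Let $\Sigma$ be the weak closure of the bounded set
$$\{(x,w,\langle w,x\rangle):x\in B,\ w\in T(x)\},$$
and put
$$\Gamma=\{(x,w,c):x\in B\cap X(x),\ c\le\langle w,v\rangle\text{ for all }v\in X(x)\}.$$
The set $\Gamma$ is weakly sequentially closed. Indeed, if $x_n\rightharpoonup x$ in $B$ and $x_n\in X(x_n)$, then $x\in X(x)$, and each $v\in X(x)$ is a norm limit of points of $X(x_n)$.

Keep $\varepsilon$ fixed, and index the objects of Step 2 by the subspaces $V$, directed by inclusion. All these nets are bounded; in particular $\|\eta_V\|\le\varepsilon^{-2}R$. Also $g_V\rightharpoonup0$, because $g_V$ vanishes on $V$. Along a subnet,
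$$x_V\rightharpoonup x_\varepsilon,\qquad w_V\rightharpoonup w_\varepsilon,\qquad\eta_V\rightharpoonup\eta_\varepsilon,\qquad\langle w_V,x_V\rangle\to c_\varepsilon.$$
By (11), the triples $(x_V,\eta_V,\langle w_V,x_V\rangle-\langle g_V,a_0\rangle-\kappa_\varepsilon)$ belong to $\Gamma$. The Eberlein–Šmulian theorem and (iii) now give
$$(x_\varepsilon,w_\varepsilon,c_\varepsilon)\in\Sigma,\qquad(x_\varepsilon,\eta_\varepsilon,c_\varepsilon-\kappa_\varepsilon)\in\Gamma,\qquad(x_\varepsilon,\eta_\varepsilon)\in G(X).$$

The definition of $g_V$ gives $\|w_\varepsilon-\eta_\varepsilon\|\le\varepsilon R$. Thus $\eta_\varepsilon$ is bounded independently of $\varepsilon$, although our bound for $\eta_V$ was not. Letting $\varepsilon\to0$ along a suitable sequence, we obtain
$$(\bar x,\bar w,c)\in\Sigma\cap\Gamma\quad\text{with}\quad(\bar x,\bar w)\in G(X).$$

Membership of $\Sigma$ provides sequences $x_n\rightharpoonup\bar x$ and $w_n\rightharpoonup\bar w$ with $w_n\in T(x_n)$ and $\langle w_n,x_n\rangle\to c$. Membership of $\Gamma$ gives $c\le\langle\bar w,\bar x\rangle$. Hence $\lim\langle w_n,x_n-\bar x\rangle\le0$, and (i) yields $\bar w\in T(\bar x)$. Since $(\bar x,\bar w)\in G(X)$, the point $\bar x$ solves (2). ∎

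Taking $D=\{x_0\}$ and a large ball for $\Omega$, we obtain the following.

**COROLLARY 3.4.** *If $X$ is normally closed and $T$ is coercive and of type* (M), *then (2) has a solution. In particular, (1) has a solution if $L$ is normally closed, $m$ is weakly sequentially continuous, and $T$ is coercive and of type* (M).

**REMARK.** When $E$ and $Y$ are finite-dimensional, type (M) follows from assumptions 3 and 4, and continuity of the large truncations of $X$ implies normal closedness. Corollary 3.4 therefore contains Theorems 3.6–3.8 of [21], read with (3). Theorem 2.1 of [21], on which the other existence results there depend, is the case of Theorem 3.3 with $D=K\subset\Omega$.

The proof also covers the reflexive case of [11, Theorem 4.4]. If $T$ is single-valued and pseudomonotone, the sequence in Step 3 gives $\langle T(\bar x),\bar x-v\rangle\le c-\langle\bar w,v\rangle\le0$ for $v\in X(\bar x)$, and closedness of $G(X)$ is not needed. For bounded $K$, take $\Omega\supset K$ and $D=\overline{\operatorname{co}}\,\{P_{X(x)}0:x\in K\}$.

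**EXAMPLE.** Let $E=K=\ell^2$, with the coordinates divided into finite blocks. On the $i$th block let $L_i(x)$ be a closed convex cone depending Mosco continuously on $x\in\ell^2$. Let $L(x)$ consist of the vectors whose $i$th block lies in $L_i(x)$ for every $i$. Normals to $L(x)$ are determined block by block, so $L$ is normally closed. Let $m$ be weakly sequentially continuous with $-m(x)\in L(x)$. For any bounded linear operator $Q$ and any $b\in\ell^2$, put
$$T(x)_i=x_i\sum_{j\le i}x_j^2+(Qx)_i-b_i.$$
This operator is bounded on bounded sets and weakly sequentially continuous, and
$$\langle T(x),x\rangle\ge\tfrac12\|x\|^4-\|Q\|\|x\|^2-\|b\|\|x\|.$$
Hence (1) has a solution. For $Q=-2\,\mathrm{Id}$, the unit vectors satisfy $e_n\rightharpoonup0$ and $\langle T(e_n),e_n\rangle\to-1$, so $T$ is neither pseudomonotone nor compact.

For the converses we need a substitute for the duality mapping, which is not weakly continuous in general.

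**LEMMA 3.5.** *Let $E$ be separable and $r\ge1$. There is a point-to-set mapping $H$ from $E$ into the closed unit ball of $E^*$, with nonempty convex values and weakly sequentially closed graph, such that*

(i) *$0\in H(x)$ whenever $\|x\|\le r$;*

(ii) *$\inf_{\xi\in H(x)}\langle\xi,x\rangle$ is at least $-2$ for all $x$, and tends to $\infty$ as $\|x\|\to\infty$.*

PROOF. Choose unit functionals $\varphi_i$ with $\|x\|=\sup_i\langle\varphi_i,x\rangle$ for all $x$. Given $s>0$, let $H_s(x)$ be the closed unit ball of $E^*$ if $\|x\|\le s$. If $\|x\|>s$, put
$$H_s(x)=\operatorname{co}\{\varphi_i:\langle\varphi_i,x\rangle\ge s,\ \langle\varphi_j,x\rangle\le s\text{ for all }j<i\}.$$
This set is nonempty. If $\langle\varphi_{i_0},x\rangle>s$, then only indices $i\le i_0$ occur in a weak neighbourhood of $x$, and the condition for each index is weakly closed. Thus $H_s$ has weakly sequentially closed graph.

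Put $s_j=2^jr$ and $H=\sum_{j\ge1}s_j^{-1}H_{s_j}$. Its graph is weakly sequentially closed by a diagonal argument, and (i) is clear. In $\langle\xi,x\rangle$, each term with $s_j<\|x\|$ contributes at least $1$. The remaining terms together contribute at least $-\sum_{s_j\ge\|x\|}\|x\|/s_j\ge-2$. This proves (ii). ∎

We call $T$ *weakly closed* if $C=Y=E^*$, $\theta(x,y)=y$, and $F$ has weakly sequentially closed graph. Such an operator is of type (M).

**THEOREM 3.6.** *Let $E$ be separable, and let $X$ be Mosco continuous on $K$ with $\bigcap_{x\in K}X(x)\ne\emptyset$. The following statements are equivalent:*

(i) *$G(X)$ is weakly sequentially closed;*

(ii) *for every coercive $T$ of type* (M), *the solution set of (2) is nonempty and weakly compact;*

(iii) *the same holds for every coercive weakly closed $T$.*

PROOF. (i) implies (ii). The solution set is nonempty by Theorem 3.3 and bounded by (3). Let $x_n$ be solutions, with corresponding $w_n\in T(x_n)$. A subsequence of $(x_n,w_n)$ converges weakly to some $(x,w)\in G(X)$. Choose $v_n\in X(x_n)$ with $v_n\to x$. Then $\langle w_n,x_n-x\rangle\le\langle w_n,v_n-x\rangle\to0$. So $w\in T(x)$, and $x$ is a solution.

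(ii) implies (iii). This is a special case.

(iii) implies (i). Suppose that $(x_n,w_n)\in G(X)$ converges weakly to $(\bar x,\bar w)\notin G(X)$. Since $\bar x\in X(\bar x)$, there is a $v\in X(\bar x)$ with $\langle\bar w,v-\bar x\rangle<0$. Hence $x_n\ne\bar x$ for large $n$, and we may assume that the $x_n$ are distinct and different from $\bar x$.

Put $f(x)=\bar w/(1+|\langle\bar w,x-\bar x\rangle|)$. Let $F_0(x_n)$ be the segment $[f(x_n),w_n]$, and let $F_0(x)=\{f(x)\}$ elsewhere. The function $f$ is weakly continuous, and both endpoints of the segments converge weakly to $\bar w=f(\bar x)$. Hence $F_0$ has weakly sequentially closed graph. Its range is bounded, and $\langle\xi,x\rangle$ is bounded below on its graph.

Take $H$ from Lemma 3.5 with $r\ge\sup_n\|x_n\|$. Choose $\nu>0$ with $\nu\|v-\bar x\|<-\langle\bar w,v-\bar x\rangle$. Then $T=F_0+\nu H$ is weakly closed and coercive. Every $x_n$ solves (2), but $\bar x$ does not. ∎

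When the constraint sets are translates of one set, as in Theorems 3.7 and 3.8 of [21], solvability alone forces normal closedness. The counterexamples use the path of Theorem 3.2 in the spirit of Klee's use of closed rays to construct mappings without fixed points [13].

**THEOREM 3.7.** *Let $K=E$, let $A\subset E$ be nonempty, closed and convex, and let $1<p<\infty$. The following statements are equivalent:*

(i) *$A$ is normally closed;*

(ii) *(2) has a solution whenever $X=m+A$, $m$ is weakly sequentially continuous, and $T$ is coercive and of type* (M);

(iii) *(2) has a solution whenever $X=m+A$, $m:E\to-A$ is weakly continuous with bounded range, and $T=J_p-b$ with $b\in E^*$.*

*If $E$ is separable, they are also equivalent to*

(iv) *(2) has a solution whenever $X\equiv A$ and $T$ is coercive and weakly closed.*

*If $E$ is a Hilbert space, they are also equivalent to*

(v) *(2) has a solution whenever $X\equiv A$ and $T(x)=x-h(x)$, where $h$ is weakly continuous with bounded range.*

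PROOF. By Corollary 3.4, (i) implies (ii), and (iii)–(v) are special cases of (ii). Suppose that (i) fails, and take $z,v,\delta,k,\ell$ satisfying (5), and hence (6). Write $\sigma(s)=\min\{1,\max\{0,s\}\}$.

*Failure of* (iii). Put $c=v-z$ and $b=J_pc$. By (6), $c\ne0$. By local uniform convexity, there is a $\beta>0$ such that
$$\|x\|\le\|c\|,\quad\|x-c\|\ge\delta\quad\Longrightarrow\quad\langle b,c-x\rangle\ge\beta.$$
Define $\tau(x)=\sigma(\langle b,c-x\rangle/\beta)$ and $m(x)=-k(\tau(x))$.

Suppose that $x$ solves (2), and put $t=\tau(x)$. Testing with $0\in X(x)$ gives $\|x\|^p\le\langle b,x\rangle$, so $\|x\|\le\|c\|$. If $t<1$, then $x+k(t)\in A$ and (6) give $\|x-c\|\ge\delta$, whence $\tau(x)=1$. If $t=1$, then $c\in X(x)$, so $\langle J_px-J_pc,x-c\rangle\le0$. In this case $x=c$ and $\tau(x)=0$. Both cases are contradictory.

For the other two constructions, translate $A$ so that $v=0$, and put $w=\ell(1)$. We are free to restrict the paths to a final subinterval $[t_0,1]$ and reparametrise.

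*Failure of* (iv). We may assume that $|\langle\ell(t),z\rangle-\langle w,k(t)\rangle|\le\delta/4$ for all $t$. Then (5) gives
$$\langle\ell(t)-w,x-k(t)\rangle\ge\tfrac34\delta-\langle w,x\rangle,\qquad x\in A,\quad t<1.$$
Let $\rho=\sup_t\|k(t)\|$, and choose $\varepsilon\in(0,1)$ with $\varepsilon\rho\le\delta/4$. Define
$$\tau(x)=\sigma(4\langle w,x\rangle/\delta),\qquad f(x)=\ell(\tau(x))-w+\varepsilon w.$$
The mapping $f$ is weakly continuous and has bounded range.

Let $x\in A$ and $t=\tau(x)$. If $t<1$, then $\langle w,x\rangle<\delta/4$, and
$$\langle f(x),x-k(t)\rangle\ge\tfrac34\delta-(1-\varepsilon)\langle w,x\rangle-\varepsilon\rho\ge\delta/4.$$
If $t=1$, then $\langle f(x),x\rangle\ge\varepsilon\delta/4$. Since $0\in A$, in either case there is a $u\in A$ with $\|u\|\le\rho$ and $\langle f(x),x-u\rangle\ge\varepsilon\delta/4$. In particular, $\langle f(x),x\rangle$ is bounded below on $A$.

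Take $H$ from Lemma 3.5 and $\nu>0$ with $\nu(2+\rho)<\varepsilon\delta/4$. Then $T=f+\nu H$ is weakly closed and coercive. For $x$ and $u$ as above, $\langle\xi,x-u\rangle>0$ for every $\xi\in T(x)$. Thus (2) has no solution.

*Failure of* (v). Put $a(t)=k(t)-z$. We may assume that $|\langle a(t),z\rangle|\le\delta^2/2$ for all $t$. Define $\tau(x)=\sigma(2\langle x,z\rangle/\delta^2)$ and $h(x)=a(\tau(x))$.

Suppose that $x$ solves (2), and put $t=\tau(x)$ and $e=x-a(t)$. If $t<1$, then $\|e\|\ge\delta$ by (6), and
$$0\le\langle e,k(t)-x\rangle=\langle e,z\rangle-\|e\|^2.$$
Hence $\langle x,z\rangle\ge\delta^2/2$ and $\tau(x)=1$. If $t=1$, testing with $0$ gives $x=0$ and $\tau(x)=0$. Again both cases are contradictory. ∎

We finish with an application to quasi-variational inequalities of obstacle type. Let $O\subset\mathbf R^d$ be nonempty, bounded and open, and let $1<p<\infty$. Give $E=W_0^{1,p}(O)$ the norm $\|\nabla x\|_{L^p}$. This norm is uniformly convex and uniformly smooth, and $J_p=-\Delta_p$. Given $m:E\to E$ and $f:E\to E^*$, the problem is to find $x\in E$ such that
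$$x\ge m(x),\qquad\langle f(x),v-x\rangle\ge0,\quad\forall v\in E\text{ with }v\ge m(x).\tag{12}$$
This is (1) with $L\equiv A$, where $A$ is the cone of nonnegative functions in $E$.

The two facts about obstacles used below are of a classical kind. See [15] for Mosco convergence of obstacle sets. The perforation argument is that of Cioranescu and Murat [5].

**THEOREM 3.8.** (i) *Let $p>d$. Suppose that $m$ is weakly sequentially continuous, and that $m(x)\le x_0$ for some $x_0\in E$ and all $x$. Suppose that $f$ is bounded on bounded sets, demicontinuous and of type* (M), *and satisfies (3). Then (12) has a solution. This applies to $f=-\Delta_p-b$ for every $b\in E^*$.*

(ii) *Let $p\le d$. There are $b\in E^*$ and a weakly continuous mapping $m\le0$ with bounded range such that (12) has no solution for $f=-\Delta_p-b$.*

PROOF. By Theorem 3.7, it suffices to show that $A$ is normally closed exactly when $p>d$. We use Theorem 3.2 (ii). Since $A+A\subset A$, only $v=0$ needs to be considered.

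Let $p>d$ and $0\le z_n\rightharpoonup z$. The embedding of $E$ into $C(\overline O)$ is compact, so $\varepsilon_n=\|z_n-z\|_\infty\to0$. We have $z_n-z+\min\{z,\varepsilon_n\}\ge0$, and therefore
$$\operatorname{dist}(z_n-z,A)^p\le\int_{\{0<z<\varepsilon_n\}}|\nabla z|^p\to0.$$

Let $p\le d$. Choose a closed cube in $O$ and a nonnegative $z\in C_c^\infty(O)$ equal to $1$ on it. Divide the cube into $n^d$ equal cubes, and let $R_n$ be the radius of their inscribed balls. For concentric balls $B_s\subset B_R$ in $\mathbf R^d$, put
$$\operatorname{cap}(s,R)=\min\Big\{\int|\nabla\varphi|^p:\varphi\in W_0^{1,p}(B_R),\ \varphi\ge1\text{ on }B_s\Big\}.$$
This is continuous in $s$, and it tends to $0$ as $s\to0$ because $p\le d$. Also, $\operatorname{cap}(R/2,R)$ is a positive constant times $R^{d-p}$. For large $n$ we can thus choose $s_n<R_n/2$ with $\operatorname{cap}(s_n,R_n)=n^{-d}$.

Let $\psi_n$ be the sum of the corresponding minimisers on the $n^d$ balls. Then $0\le\psi_n\le1$ and $\|\psi_n\|=1$. Poincaré's inequality on each ball gives $\psi_n\to0$ in $L^p$. Hence $0\le z-\psi_n\rightharpoonup z$.

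If $\operatorname{dist}(-\psi_n,A)\to0$, there are $v_n\ge\psi_n$ with $v_n\to0$ in $E$, and so in $L^1$. The total volume of the balls does not depend on $n$. Thus, for large $n$, the mean $\bar v_n$ of $v_n$ over the ball is at most $1/2$ for at least half of the balls.

On such a ball $B'$, take a smooth cut-off $\chi$ with compact support in $B'$, equal to $1$ on the concentric ball of half the radius, and with $|\nabla\chi|\le4/R_n$. The function $2\chi(v_n-\bar v_n)$ is admissible for $\operatorname{cap}(s_n,R_n)$. By the Poincaré–Wirtinger inequality,
$$n^{-d}\le C_{d,p}\int_{B'}|\nabla v_n|^p.$$
Summing over these balls gives $\|v_n\|^p\ge1/(2C_{d,p})$, a contradiction. So $A$ is not normally closed. ∎

The two converses differ in scope. Theorem 3.7 characterises solvability itself, for translates of any closed convex set. For a general moving constraint, Theorem 3.6 characterises solvability together with weak compactness of the solution set, and we do not claim that solvability alone makes $G(X)$ weakly sequentially closed.
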